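\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Grp}{\mathbb{T}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\CLKA}{C_{\mathrm{loc}}^{k,\alpha}}
\newcommand{\CKA}{C^{k,\alpha}}

\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}

\title[Pointwise smooth Koopman eigenfunctions]{Pointwise smooth Koopman eigenfunctions for attracting fixed points and periodic orbits, without hyperbolicity or spectral spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

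\begin{document}

\begin{abstract}
We study semiconjugacies from a $\CLKA$ flow or diffeomorphism to a linear contraction, such as decaying Koopman eigenfunctions, on the basin of an asymptotically stable fixed point. Kvalheim and Revzen constructed them assuming hyperbolicity, nonresonance, and that $k+\alpha$ exceeds the spectral spread. We prove that every approximate semiconjugacy of order $\sigma\leq k+\alpha$ differs by $O(|x|^\sigma)$ from an exact one which is $\CLKA$ on the punctured basin, provided that $\sigma$ avoids an explicit discrete set of critical exponents. Thus hyperbolicity and the spread bound are dropped, nonresonance is replaced by formal solvability, and no derivatives are lost if $k+\alpha$ is not critical. In exchange, regularity at the fixed point itself is pointwise; an analytic example shows that even Lipschitz continuity near that point cannot be required. For finite noncritical $\sigma$ we determine exactly which values of the semiconjugacy are unique, and we show that existence can fail at critical exponents. We also treat periodic orbits, and we answer a question of Kvalheim and Revzen by proving their uniqueness theorem for hyperbolic limit cycles for flows that are only $C^1$.
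\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper removes two hypotheses, hyperbolicity and a bound on the spectral spread, from the existence theory of Koopman eigenfunctions on the basin of a fixed point. The price is that regularity at the fixed point itself is measured by a Taylor expansion there.

Our starting point is the main theorem of Kvalheim and Revzen \cite[Thm~1]{KR}, which extends Sternberg's linearization theorem for contractions \cite{St57}. To produce an eigenfunction decaying at rate $b$, it requires more than $b/a_1$ derivatives of the dynamics, where $a_1$ is the slowest decay rate at the fixed point. This is a severe requirement for a system with separated time scales. At a bifurcation, where $a_1=0$, it cannot be met at all. Nor can it simply be deleted, since a $C^1$ eigenfunction with the desired derivative may then fail to exist (Example~\ref{ex:center}). We show that the whole failure can be confined to a lack of uniformity near one point.

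\subsection{Nontechnical overview of results}
We address three questions about decaying eigenfunctions of a $C^k$ system, $k\geq2$, with an asymptotically stable fixed point $x_0$.
\begin{description}
\item[Existence] Is every decaying left eigenvector of the linearized system the derivative at $x_0$ of an eigenfunction, even if $x_0$ is resonant or not hyperbolic?
\item[Regularity] Can this eigenfunction be as smooth as the system?
\item[Uniqueness] How much of it is determined by its Taylor expansion at $x_0$?
\end{description}
The answer to the first question is yes. The answer to the second is yes away from $x_0$. At $x_0$, the eigenfunction can be given a Taylor expansion of any order $\sigma\leq k$ to which the eigenfunction equation is formally solvable, apart from an explicit discrete set of orders. As for the third question, an expansion of such a finite order $\sigma$ determines an eigenfunction with decay rate $b$ exactly on those orbits which approach $x_0$ at a rate greater than $b/\sigma$.

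The main consequences and complements are:
\begin{itemize}
\item a global linearization of every $C^k$ hyperbolic sink which is a $C^k$ diffeomorphism off the fixed point and is tangent to the identity at it (Proposition~\ref{prop:sternberg});
\item everywhere differentiable eigenfunctions and isostable coordinates for the decaying modes of asymptotically stable fixed points and periodic orbits, hyperbolic or not (Propositions~\ref{prop:principal} and~\ref{prop:isostable}); and
\item an answer to the question left open in \cite[Rem.~9]{KR} (Proposition~\ref{prop:C1}).
\end{itemize}

\subsection{Technical overview of results and organization of the paper}
Let $\Phi\colon Q\times\Grp\to Q$ be a dynamical system, with $\Grp=\Z$ or $\R$, and let $A\in\C^{m\times m}$. A \emph{linearizing factor} is a map $\psi\colon Q\to\C^m$ such that
\begin{equation}\label{eq:factor}
\psi\circ\Phi^t=e^{tA}\psi\qquad\text{for all }t\in\Grp.
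\end{equation}
Koopman eigenfunctions are the nonzero factors with $m=1$. Suppose that $\Phi\in\CLKA$, that $Q$ is the basin of an asymptotically stable fixed point $x_0$, and that $e^A$ has spectral radius less than $1$. Theorem~\ref{th:main} says that if $P\in\CLKA$ solves \eqref{eq:factor} up to $O(|x|^\sigma)$, where $\sigma\leq k+\alpha$ is not critical, then there is an exact solution $\psi=P+O(|x|^\sigma)$ which is $\CLKA$ on $Q\setminus\{x_0\}$. When $\sigma$ exceeds the spectral spread, $\psi$ is unique and $\CLKA$ on all of $Q$, as in \cite{KR}.

The extensions of \cite{KR} to semiflows \cite{Buza} and to parameterized systems \cite{KMS} retain a spectral spread hypothesis. Results which do without one are of three kinds.

The first kind keeps uniform regularity near $x_0$ and gives up some smoothness. It goes back to Hartman's $C^1$ linearization of $C^{1,1}$ contractions \cite{Ha}. H\"older exponents are estimated in \cite{ZZJ}, and sharp planar results, including contractions with no $C^1$ linearization, appear in \cite{ZZ,TL}. Kogelbauer and de la Llave \cite{KL} treat resonant analytic maps with semisimple linear part. These results neither contain ours nor follow from them.

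The second kind gives a topological conjugacy which is differentiable at a hyperbolic fixed point. Such results are due to Guysinsky, Hasselblatt, and Rayskin \cite{GHR} for $C^\infty$ maps, and to Zhang, Lu, and Zhang \cite{ZLZ} for $C^{1,\alpha}$ maps, with remainder $O(|x|^{1+\beta})$ for some $\beta>0$. Lu, Xia, Zhang, and Zhang \cite{LXZZ} allow center directions, with some $\beta<\alpha$ and with a Takens normal form as the target. These theorems cover saddles, which we do not. For sinks, we obtain expansions of every admissible order up to $k+\alpha$, together with full smoothness at all other points.

The third kind is the theorem of Kvalheim and Sontag \cite{KS}. It linearizes a $C^k$ flow on the basin of any asymptotically stable equilibrium by a homeomorphism which, if $\dim Q\neq5$, is a $C^k$ diffeomorphism off the equilibrium. The target is an arbitrary Hurwitz matrix, and no derivative at the equilibrium is prescribed. To our knowledge, Theorem~\ref{th:main} is the first general result giving both full smoothness off $x_0$ and a prescribed expansion at $x_0$ without a spread hypothesis.

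The idea of the proof is as follows. The error in \eqref{eq:factor} can be summed along forward or backward orbits. The forward sum is used in \cite{St57,KR}, and it may diverge when the spread is large. The backward sum, after a cutoff, is locally finite off $x_0$ and so loses no smoothness there, but it is usually too large at $x_0$. We identify the exact obstruction to its smallness: a finite list of transverse Taylor coefficients along the strong stable manifolds. Each of these satisfies an equation whose forward sum converges with just enough regularity for a $\CKA$ extension. We remove them first and sum what remains backward.

Several ingredients are classical. Solving along invariant manifolds and then summing a flat remainder is the method of Sternberg \cite{St58} and Takens \cite{Ta}; see Stowe \cite{Sto} for finite smoothness in the plane. Lemma~\ref{lem:contraction} is a variant of the contraction argument of \cite{St57} and \cite[Lem.~5]{KR}. Lemma~\ref{lem:extension} is an extension lemma of Whitney type, proved by the convolution device in \cite[\S1.3]{Ho}. Globalization and averaging over time are done as in \cite{LM,St57,KR}.

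We state the main results in \S\ref{sec:main}, derive applications in \S\ref{sec:app}, and give the remaining proofs in \S\ref{sec:proofs}.

\subsection{Notation and terminology}
We write $\N=\{0,1,\ldots\}$, $\rho$ for the spectral radius, and $\D_xF$ for the derivative of $F$ at $x$. Throughout, $k\in\N_{\geq1}\cup\{\infty\}$, $0\leq\alpha\leq1$, and $Q$ is a smooth manifold of positive finite dimension. The class $\CLKA$ consists of the $C^k$ maps with locally $\alpha$-H\"older $k$-th derivatives; it means $C^k$ if $\alpha=0$ or $k=\infty$. A $\CLKA$ dynamical system is a $\CLKA$ action of $\Grp$ on $Q$.

Near a distinguished point $x_0$, we use a chart centered at $x_0$ to define $|x|$. The notation $O(|x|^\sigma)$ refers to $x\to x_0$, and $O(|x|^\infty)$ means $O(|x|^s)$ for every finite $s$. A map has a \emph{Taylor expansion of order $\sigma$} at $x_0$ if it differs from a $C^\infty$ map by $O(|x|^\sigma)$.

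We use Taylor's theorem in the following form. If $g\in C^{l,\alpha}_{\mathrm{loc}}$ and $0<s\leq l+\alpha$ is finite, then $g(x+h)$ differs from the sum of its Taylor terms at $x$ of degree less than $s$ by $O(|h|^s)$, locally uniformly in $x$. In particular, $g=O(|x|^s)$ if and only if its derivatives of order less than $s$ vanish at $x_0$.

\section{Main results}\label{sec:main}

The \emph{rates} of an invertible linear map are the numbers $-\ln|\lambda|$, where $\lambda$ runs over its complex eigenvalues. In the next two definitions, $X$ has positive rates, and $Y$ has the distinct rates $0\leq a_1<\cdots<a_\ell$. The derivative at an asymptotically stable fixed point is such a $Y$, and the point is hyperbolic exactly when $a_1>0$.

\begin{Def}[Spectral spread and nonresonance, after \cite{KR}]
The \emph{spectral spread} $\nu(X,Y)$ is the largest rate of $X$ divided by $a_1$; we set $\nu(X,Y)=\infty$ if $a_1=0$. The pair $(X,Y)$ is \emph{$k$-nonresonant} if no eigenvalue of $X$ is a product of at least $2$ and at most $k$ eigenvalues of $Y$, with repetitions allowed.
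\end{Def}

\begin{Def}[Critical exponents]\label{def:critical}
Let $0<\sigma<\infty$. An \emph{index} is a pair $(i,p)$ with $1\leq i\leq\ell$, $p\in\N^{i-1}$, and $|p|:=p_1+\cdots+p_{i-1}<\sigma$. Set
\[
\kappa(i,p):=p_1a_1+\cdots+p_{i-1}a_{i-1}+(\sigma-|p|)a_i.
\]
We call $\sigma$ \emph{critical} for $(X,Y)$ if $\kappa(i,p)$ is a rate of $X$ for some index. By convention, $\sigma=\infty$ is not critical.
\end{Def}

Given $(i,p)$ and a rate of $X$, at most one $\sigma$ produces equality. So each bounded interval contains only finitely many critical exponents. Since $\kappa(i,p)\geq\sigma a_1$, none exceeds $\nu(X,Y)$.

For a rate $b$ of $e^A$, let $G_b\subset\C^m$ be the sum of the generalized eigenspaces of $A$ whose eigenvalues have real part $-b$. Thus $\C^m=\bigoplus_bG_b$.

\begin{Th}[Pointwise smooth global linearizing factors for a point attractor]\label{th:main}
Let $\Phi\colon Q\times\Grp\to Q$ be a $\CLKA$ dynamical system, where $Q$ is the basin of an asymptotically stable fixed point $x_0$, not necessarily hyperbolic. Let $A\in\C^{m\times m}$ satisfy $\rho(e^A)<1$, and let $0<\sigma\leq k+\alpha$ be noncritical for $(e^A,\D_{x_0}\Phi^1)$. Let $P\in\CLKA(Q,\C^m)$ satisfy
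\begin{equation}\label{eq:approx}
P\circ\Phi^t-e^{tA}P=O(|x|^\sigma)\qquad\text{for each }t\in\Grp.
\end{equation}
Call a linearizing factor $\psi\colon Q\to\C^m$ a \emph{solution} if
\begin{equation}\label{eq:solution}
\psi\in\CLKA(Q\setminus\{x_0\},\C^m),\qquad \psi=P+O(|x|^\sigma).
\end{equation}

\textbf{\emph{Uniqueness.}} Suppose $\sigma<\infty$. For each $x\neq x_0$, the limit $\gamma(x):=-\lim_{t\to\infty}t^{-1}\ln|\Phi^t(x)|$ exists, and the values $\psi(x)$ of all solutions form a coset of $\bigoplus_{b>\sigma\gamma(x)}G_b$. The solution is unique if and only if $\nu(e^A,\D_{x_0}\Phi^1)<\sigma$.

\textbf{\emph{Existence.}} A solution exists. It can be chosen real if $P$ and all $e^{tA}$, $t\in\Grp$, are real. If $\sigma=k<\infty$ and \eqref{eq:approx} holds with $o(|x|^k)$, it can be chosen with $\psi=P+o(|x|^k)$. If $\nu(e^A,\D_{x_0}\Phi^1)<\sigma$, it belongs to $\CLKA(Q,\C^m)$.
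\end{Th}

For $\sigma=k+\alpha$, a solution has a Taylor expansion of order $k+\alpha$ at every point of $Q$. Only the uniformity of the remainders near $x_0$ may fail. If $\sigma$ is critical, the theorem applies to all slightly smaller exponents. The resulting loss is arbitrarily small and affects only the expansion at $x_0$.

\begin{Rem}[Finding $P$]\label{rem:P}
Condition \eqref{eq:approx} is necessary for a solution to exist, and it involves only Taylor coefficients at $x_0$. Let $B\colon\T_{x_0}Q\to\C^m$ be linear with
\begin{equation}\label{eq:B}
B\,\D_{x_0}\Phi^t=e^{tA}B\qquad\text{for all }t\in\Grp.
\end{equation}
There are two standard choices of $P$ with $\D_{x_0}P=B$. Both are defined in a chart and then cut off.

(i) The map $P(x)=Bx$ always satisfies \eqref{eq:approx} with $\sigma=\min(2,k+\alpha)$.

(ii) Suppose that $k<\infty$ and $(e^A,\D_{x_0}\Phi^1)$ is $k$-nonresonant. By \cite[Lem.~4]{KR}, which does not assume hyperbolicity, there is a unique polynomial $P$ of degree at most $k$ with $P(x_0)=0$, $\D_{x_0}P=B$, and $P\circ\Phi^1-e^AP=o(|x|^k)$. The Taylor polynomial of $e^{-tA}P\circ\Phi^t$ has the same properties and so equals $P$. Hence \eqref{eq:approx} holds with $\sigma=k+\alpha$, and also with $o(|x|^k)$.

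If $\nu(e^A,\D_{x_0}\Phi^1)<k+\alpha$, then $k+\alpha$ is not critical, and choice (ii) recovers the factor of \cite[Thm~1]{KR}.
\end{Rem}

\begin{Ex}
Let a planar $C^k$ flow have a sink with exponents $-1$ and $-21/2$, and take $A=-21/2$. The existence theorem of \cite{KR} requires $k\geq11$. The critical exponents are $21/2$ and $1+19p/21$ for $p=0,\ldots,10$, and none is an integer greater than $1$. So for every finite $k\geq2$, there is a fast eigenfunction which is $C^k$ off the sink and equals its formal expansion up to $o(|x|^k)$ at the sink.
\end{Ex}

The critical exponents are actual obstructions.

\begin{Prop}[Failure at critical exponents]\label{prop:sharp}
Let $L=\operatorname{diag}(e^{-a_1},\ldots,e^{-a_\ell})$ with $0<a_1<\cdots<a_\ell$, and let $A=-a_d$ for some $d$. Let $\sigma>1$ be any critical exponent for $(e^A,L)$, written as $\sigma=k+\alpha$ with $0<\alpha\leq1$. Then there is a $\CLKA$ diffeomorphism $F$ of $\R^\ell$, with $0$ globally asymptotically stable and $\D_0F=L$, for which $P(z)=z_d$ satisfies \eqref{eq:approx} but no linearizing factor satisfies \eqref{eq:solution}.
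\end{Prop}

Now let $\Gamma$ be a periodic orbit of a flow, with minimal period $\tau$ and $\dim Q\geq2$. Fix $x_0\in\Gamma$ and a small smooth hypersurface $\Sigma$ transverse to $\Gamma$ at $x_0$. Near $x_0$ in $\Sigma$, the return time $T$ and the Poincar\'e map $F(x)=\Phi^{T(x)}(x)$ are as smooth as the flow, by the implicit function theorem.

\begin{Th}[Pointwise smooth global linearizing factors for a limit cycle attractor]\label{th:per}
Let $\Phi$ be a $\CLKA$ flow, where $Q$ is the basin of an asymptotically stable periodic orbit $\Gamma$, not necessarily hyperbolic. Let $\rho(e^{\tau A})<1$, and let $0<\sigma\leq k+\alpha$ be noncritical for $(e^{\tau A},\D_{x_0}F)$. Let $P\in\CLKA(\Sigma,\C^m)$ satisfy
\[
P(F(x))-e^{T(x)A}P(x)=O(|x|^\sigma).
\]
Then there is a linearizing factor $\psi$ which is $\CLKA$ on $Q\setminus\Gamma$ and satisfies $\psi|_\Sigma=P+O(|x|^\sigma)$. It has a Taylor expansion of order $\sigma$ at each point of $\Gamma$. For $\sigma<\infty$, it is unique if and only if $\nu(e^{\tau A},\D_{x_0}F)<\sigma$.
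\end{Th}

The uniqueness theorem for limit cycles in \cite[Thm~2]{KR} assumes $\Phi\in\CLKA$, and \cite[Rem.~9]{KR} asks whether this is needed. It is not.

\begin{Prop}[Uniqueness for $C^1$ flows]\label{prop:C1}
Let $\Phi$ be a $C^1$ flow, where $Q$ is the basin of an attracting hyperbolic periodic orbit $\Gamma$. Let $E^s$ be the $\D_{x_0}\Phi^\tau$-invariant complement of $\T_{x_0}\Gamma$, and put $Y=\D_{x_0}\Phi^\tau|_{E^s}$. Assume that $\rho(e^{\tau A})<1$, that $(e^{\tau A},Y)$ is $k$-nonresonant, and that $\nu(e^{\tau A},Y)<k+\alpha$. Then a linearizing factor $\psi\in\CLKA(Q,\C^m)$ is determined by $\D_{x_0}\psi|_{E^s}$.
\end{Prop}

\section{Applications}\label{sec:app}

\subsection{Sternberg linearizations}
The inverse function theorem is not available at $x_0$, but solutions can still be chosen invertible.

\begin{Prop}[Global Sternberg linearizations without a spread bound]\label{prop:sternberg}
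Let $\Phi$ be a $\CLKA$ dynamical system, where $Q$ is the basin of an attracting hyperbolic fixed point $x_0$, and put $L=\D_{x_0}\Phi^1$. Let $1<\sigma\leq k+\alpha$ be noncritical for $(L,L)$. Let $P\in\CLKA(Q,\T_{x_0}Q)$ satisfy $\D_{x_0}P=\id$ and \eqref{eq:approx} with $e^{tA}=\D_{x_0}\Phi^t$. Then there is a homeomorphism $\psi\colon Q\to\T_{x_0}Q$ with
\[
\psi\circ\Phi^t=\D_{x_0}\Phi^t\,\psi\quad(t\in\Grp),\qquad\psi=P+O(|x|^\sigma),
\]
which restricts to a $\CLKA$ diffeomorphism from $Q\setminus\{x_0\}$ onto $\T_{x_0}Q\setminus\{0\}$.
\end{Prop}

By Remark~\ref{rem:P}(i), this applies to every hyperbolic sink, with any noncritical $\sigma\in(1,\min(2,k+\alpha)]$. For a $C^{1,\alpha}_{\mathrm{loc}}$ sink it gives $\psi(x)=x+O(|x|^{1+\alpha})$, except for finitely many values of $\alpha$ determined by $L$.

\begin{proof}
We use the coordinates, the constant $c_0$, and the real solutions $\psi_\delta$ of Lemma~\ref{lem:annulus} below. Put $F=\Phi^1$ and $N=\{|z|\leq c_0\delta\}$. There is $c_1\in(0,c_0)$ such that $\{|z|\leq c_1\delta\}\subset F(N)\subset N$ for all small $\delta$. Fix $\delta$ so small that $\psi=\psi_\delta$ satisfies
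\[
|\psi(z)-z|\leq\frac{c_1}{4c_0}|z|\ \text{ on }N,\qquad
\|\D_z\psi-\id\|\leq\frac12\ \text{ on }N':=\{c_1\delta/2\leq|z|\leq c_0\delta\}.
\]
Every nonconstant $F$-orbit meets $N\setminus F(N)\subset N'$. By \eqref{eq:factor}, $\psi$ therefore vanishes only at $x_0$ and is a local $\CLKA$ diffeomorphism elsewhere.

Suppose $\psi(x)=\psi(x')\neq0$. Apply to both points the least integer power of $F$ which takes both into $N$. Then one of them has norm at least $c_1\delta$, and $|x-x'|\leq c_1\delta/2$ by the first estimate. The segment joining them lies in $N'$, so $x=x'$ by the second estimate. Thus $\psi$ is continuous and injective, hence open by invariance of domain. Its image is an $L^{-1}$-invariant neighborhood of $0$, and so is all of $\T_{x_0}Q$.
\end{proof}

\subsection{Principal Koopman eigenfunctions and isostable coordinates}
In \cite{KR}, a principal eigenfunction is a $C^1$ eigenfunction which vanishes on the attractor and has nonzero derivative there. The next two results show that, for decaying modes and $k+\alpha>1$, these always exist once ``$C^1$'' is relaxed to ``everywhere differentiable.''

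\begin{Prop}[Prescribed derivative at a point attractor]\label{prop:principal}
Let $\Phi$, $x_0$, and $A$ be as in Theorem~\ref{th:main}, with $k+\alpha>1$, and let $B$ satisfy \eqref{eq:B}. Then there is a linearizing factor $\psi$ which is $\CLKA$ on $Q\setminus\{x_0\}$ and differentiable at $x_0$, with $\D_{x_0}\psi=B$.

If also $k<\infty$, the pair $(e^A,\D_{x_0}\Phi^1)$ is $k$-nonresonant, and $k+\alpha$ is not critical for it, then $\psi$ can be chosen to have a Taylor expansion of order $k+\alpha$ at $x_0$.
\end{Prop}

\begin{proof}
For the first claim, apply Theorem~\ref{th:main} with Remark~\ref{rem:P}(i) and any noncritical $\sigma\in(1,\min(2,k+\alpha))$. For the second, use Remark~\ref{rem:P}(ii).
\end{proof}

\begin{Prop}[Isostable coordinates]\label{prop:isostable}
Let $\Phi$ and $\Gamma$ be as in Theorem~\ref{th:per}, with $k+\alpha>1$. Let $w$ be a left eigenvector of $\D_{x_0}F$ with eigenvalue $e^{\mu\tau}$, where $\operatorname{Re}\mu<0$. Then there is an eigenfunction $\psi$ with exponent $\mu$ which is differentiable on $Q$, is $\CLKA$ on $Q\setminus\Gamma$, and satisfies $\D_{x_0}\psi|_{\T_{x_0}\Sigma}=w$.
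\end{Prop}

\begin{proof}
Apply Theorem~\ref{th:per} with $P(x)=wx$ and a noncritical $\sigma\in(1,\min(2,k+\alpha))$.
\end{proof}

\begin{Ex}[Uniform regularity is impossible in general]\label{ex:center}
The origin is globally asymptotically stable for the complete analytic system
\[
\dot x=-\frac{x^3}{1+x^2},\qquad \dot y=-\Big(1+\frac{x^2}{1+x^2}\Big)y.
\]
Take $A=-1$ and $P=y$. Then \eqref{eq:approx} holds with $\sigma=3$, and the critical exponents are the positive integers. For each $\sigma\in(2,3)$, Theorem~\ref{th:main} gives an eigenfunction $y+O(|(x,y)|^\sigma)$ which is $C^\infty$ off the origin.

On the other hand, orbits with $x(0)\neq0$ satisfy $y(t)=e^{-t}y(0)x(t)/x(0)$. If an eigenfunction $\psi$ with exponent $-1$ is Lipschitz near the origin, then for $x\neq0$ and large $t$,
\[
|\psi(x,y)-\psi(x,y')|\leq C|y-y'|\,|x(t)/x|\longrightarrow0.
\]
By continuity, $\psi$ is independent of $y$ near the origin. So no eigenfunction with exponent $-1$ and $\partial_y\psi(0)\neq0$ is Lipschitz there.
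\end{Ex}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The local problem}\label{sec:local}
Both theorems reduce to the following setting. Let $F$ be a $\CKA$ diffeomorphism defined near $0\in\R^n$, with $0$ an asymptotically stable fixed point. Let $X$ be a $\CKA$ function defined near $0$, whose values are automorphisms of a finite-dimensional complex vector space $G$. Assume that $X(0)$ has a single rate $b>0$. Put
\[
\Ll\varphi:=\varphi\circ F-X\varphi,\qquad X_t(z):=X(F^{t-1}z)\cdots X(Fz)X(z),\qquad X_0:=\id.
\]
Unless stated otherwise, $0<\sigma\leq k+\alpha$ is finite and may be critical.

Let $L=\D_0F$ have rates $0\leq a_1<\cdots<a_\ell$, with real spectral subspaces $E_1,\ldots,E_\ell$. Write $z=(z_1,\ldots,z_\ell)$ and $F=(F_1,\ldots,F_\ell)$ accordingly, and use $z_{<i}$, $z_{\geq i}$, and so on for groups of components. Put $V_i=E_i\oplus\cdots\oplus E_\ell$ and $V_{\ell+1}=\{0\}$.

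We use the strong stable manifold theorem \cite[Thm~5.1]{HPS}, \cite[\S6]{Ru}. For $2\leq i\leq\ell$ and $a_{i-1}<c<a_i$, it says that the points near $0$ with $|F^tz|=O(e^{-ct})$ form a locally invariant $\CKA$ submanifold $W_i$ tangent to $V_i$.\footnote{The full range $0\leq\alpha\leq1$ can also be read off from Irwin's proof by the implicit function theorem \cite{Ir}. Since $c>0$, the map $(z^t)\mapsto(F(z^t))$ is $\CKA$ near $0$ in the space of sequences with norm $\sup_te^{ct}|z^t|$.} These manifolds are nested. Write $W_{j+1}$ as a graph over $V_{j+1}$, and let $h_j(z_{>j})$ be the $E_j$-component of the graph map. The $\CKA$ coordinate change $z_j\mapsto z_j-h_j(z_{>j})$, $j<\ell$, is tangent to the identity and takes each $W_i$ to $V_i$. We work in these coordinates, so that near $0$,
\begin{equation}\label{eq:flag}
F_j(z)=0\quad\text{whenever }z_{\leq j}=0.
\end{equation}

A \emph{box} is a product of open balls about $0$ in the spaces $E_j$. We let $U$ be a box so small that the maps under discussion are defined near its closure, except possibly at $0$. By asymptotic stability, $U$ contains a compact neighborhood $K$ of $0$ with $F(K)\subset K$ and $F^t\to0$ uniformly on $K$. We shrink $U$ and $K$ when needed.

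\begin{Lem}\label{lem:orbits}
If $U$ is small, then for every $\epsilon>0$ there is $C$ such that, for all $z\in K$, $t\in\N$, and $1\leq j\leq\ell$,
\begin{gather}
|z_j|\leq Ce^{(a_j+\epsilon)t}|F^tz|,\qquad
|F^tz|\leq Ce^{\epsilon t}\max_ie^{-a_it}|z_i|,\label{eq:orbit}\\
\|X_t(z)\|\leq Ce^{(\epsilon-b)t},\qquad\|X_t(z)^{-1}\|\leq Ce^{(\epsilon+b)t}.\label{eq:cocycle}
\end{gather}
\end{Lem}

\begin{proof}
Suppose that uniformly bounded matrices $M_t(z)$ converge to an invertible matrix $M_\infty$ as $t\to\infty$, uniformly in $z$. Then the product of the first $t$ of them, in either order, has norm at most $Ce^{\epsilon t}\rho(M_\infty)^t$. To see this, use a norm with $\|M_\infty\|<e^\epsilon\rho(M_\infty)$. This gives \eqref{eq:cocycle}.

By \eqref{eq:flag}, $F(z)=M(z)z$, where
\[
(M(z)v)_j:=\int_0^1\partial_{z_{\leq j}}F_j(sz_{\leq j},z_{>j})\,v_{\leq j}\,ds.
\]
The matrix $M(z)$ preserves every $V_i$, is continuous in $z$, and equals $L$ at $0$. So it is invertible if $U$ is small. We have $F^tz=M(F^{t-1}z)\cdots M(z)z$. The product bound, applied to the inverses of the induced maps on $\R^n/V_{j+1}$, gives the first estimate in \eqref{eq:orbit}. Applied to the restrictions to each $V_i$, it gives the second.
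\end{proof}

For an index $(i,p)$, let $H_p$ be the space of $G$-valued polynomials in $u=z_{<i}$ which are homogeneous of degree $p_j$ in $z_j$ for each $j<i$. We say that they have \emph{multidegree} $p$. For $g\in\CKA$ and $y\in V_i$, let $g_{i,p}(y)\in H_p$ be the part of multidegree $p$ in the Taylor expansion of $u\mapsto g(u,y)$ at $u=0$. Its value at $u$ is written $g_{i,p}(y)[u]$. We have $|p|\leq k$ and $g_{i,p}\in C^{k-|p|,\alpha}$. For $i=1$ the only coefficient is $g$ itself.

Call the index $(i,p)$, and the coefficient $g_{i,p}$, \emph{rigid} if $\kappa(i,p)>b$. We refer to $i$ as its \emph{level}. Directly from Definition~\ref{def:critical},
\begin{equation}\label{eq:kappa}
\sigma a_i-\kappa(i,p)=\sum_{j<i}p_j(a_i-a_j),\qquad
\kappa(h,p_{<h})\leq\kappa(i,p)\quad(h\leq i).
\end{equation}
Thus lowering an entry of $p$ preserves rigidity. By the product rule, if the rigid coefficients of $g$ at some level vanish, then so do those of any smooth multiple of $g$. Define
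\[
\Theta(z):=\sum_{(i,p)\text{ not rigid}}|z_1|^{p_1}\cdots|z_{i-1}|^{p_{i-1}}|z_i|^{\sigma-|p|}.
\]
Let $\kappa_*$ be the largest value of $\kappa$ on a nonrigid index, or $0$ if there is none. Then $\kappa_*\leq b$, and the inequality is strict if $\sigma$ is noncritical for $(X(0),L)$. By \eqref{eq:orbit}, for every $\epsilon>0$ there is $C$ with
\begin{equation}\label{eq:theta}
\Theta(z)\leq Ce^{(\kappa_*+\epsilon)t}|F^tz|^\sigma\qquad(z\in K,\ t\in\N).
\end{equation}

\begin{Lem}\label{lem:taylor}
Let $g$ be $\CKA$ near the closure of a box. If its rigid coefficients of level less than $i$ vanish on the box, then on the box
\begin{equation}\label{eq:taylor}
g(z)=\sum_{|p|<\sigma}g_{i,p}(z_{\geq i})[z_{<i}]+O(\Theta(z)).
\end{equation}
If all its rigid coefficients vanish and $g=O(|z|^\sigma)$, then $|g|\leq C\Theta$ on the box.
\end{Lem}

\begin{proof}
For $i=1$, \eqref{eq:taylor} is trivial. To pass from $i$ to $i+1$, expand each $g_{i,p}$ in the variable $z_i$ about $0$, keeping the terms of degree less than $\sigma-|p|$. These terms are the coefficients of level $i+1$. If $(i,p)$ is rigid, then $g_{i,p}=0$ and there is no remainder. Otherwise the remainder is $O(|z_i|^{\sigma-|p|})$, and after evaluation at $z_{<i}$ it is bounded by a multiple of a term of $\Theta$.

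For the last claim, perform this step for $i=\ell$ as well. What is left besides $O(\Theta)$ is the sum of the Taylor terms of $g$ at $0$ of degree less than $\sigma$, and these vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
The problem splits along $\C^m=\bigoplus_bG_b$. For each summand we are in the setting of \S\ref{sec:local}, with $F=\Phi^1$ and $X\equiv e^A|_{G_b}$.

\subsubsection{Proof of uniqueness}
For noncritical $\sigma$, the next lemma characterizes the differences of solutions.

\begin{Lem}\label{lem:rigid}
Let $\varphi$ be $\CLKA$ on a punctured neighborhood of $0$.
\begin{enumerate}
\item[(a)] Suppose that $\varphi=O(|z|^\sigma)$ and $\Ll\varphi=O(\Theta)$. Then the rigid coefficients of $\varphi$ vanish on a punctured neighborhood of $0$. Moreover, for small $y\in V_i\setminus\{0\}$ and any $u_j\in E_j$, the points
\begin{equation}\label{eq:curve}
z(t):=y+\sum_{j<i}e^{-(a_i-a_j)t}u_j
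\end{equation}
satisfy $\varphi(z(t))=O(e^{(b-\sigma a_i)t})$ as $t\to\infty$ in $\N$.
\item[(b)] Suppose that $\sigma$ is noncritical, $\Ll\varphi=0$, and the rigid coefficients of $\varphi$ vanish. Then $\varphi=O(|z|^\sigma)$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) For $z\in K\setminus\{0\}$, iteration gives
\begin{equation}\label{eq:iterate}
\varphi(z)=X_t(z)^{-1}\varphi(F^tz)-\sum_{r=0}^{t-1}X_{r+1}(z)^{-1}(\Ll\varphi)(F^rz).
\end{equation}
Use \eqref{eq:cocycle}, and use \eqref{eq:theta} at the point $F^rz$ with time $t-r$. This yields $|\varphi(z)|\leq C_\epsilon e^{(b+\epsilon)t}|F^tz|^\sigma$ for every $\epsilon>0$. By \eqref{eq:orbit}, $|F^t(z(t))|\leq C_\epsilon e^{(\epsilon-a_i)t}$ for large $t$. Hence
\begin{equation}\label{eq:growth}
e^{\sigma a_it}\varphi(z(t))=O(e^{(b+\epsilon)t})\qquad\text{for every }\epsilon>0.
\end{equation}

Fix a box $U'\subset K$, and assume inductively that the rigid coefficients of level less than $i$ vanish on $U'\setminus\{0\}$. Let $y\in U'\cap V_i$ be nonzero. Apply \eqref{eq:taylor} to $\chi\varphi$, where the smooth function $\chi$ vanishes near $0$ and equals $1$ near $y$. We have $|z_j(t)|\leq Ce^{-(a_i-a_j)t}$ for every $j$, including $j\geq i$, so $\Theta(z(t))=O(e^{(b-\sigma a_i)t})$. Using \eqref{eq:kappa}, we obtain
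\begin{equation}\label{eq:expansion}
e^{\sigma a_it}\varphi(z(t))=\sum_{|p|<\sigma}e^{\kappa(i,p)t}\varphi_{i,p}(y)[u]+O(e^{bt}).
\end{equation}
Compare this with \eqref{eq:growth}, starting from the largest exponent. For each number $\kappa>b$, the sum of the $\varphi_{i,p}(y)[u]$ with $\kappa(i,p)=\kappa$ must vanish. This holds for all $u$, and the summands have distinct multidegrees, so each summand vanishes. This completes the induction. The last claim now follows from \eqref{eq:expansion}.

(b) The set $K\setminus F(K)$ is bounded away from $0$. Apply the last claim of Lemma~\ref{lem:taylor} to $\chi\varphi$, where $\chi$ vanishes near $0$ and equals $1$ on this set. We get $|\varphi|\leq C\Theta$ on $K\setminus F(K)$. Every $x\in K\setminus\{0\}$ is $F^tz$ for some $t\in\N$ and $z\in K\setminus F(K)$. By \eqref{eq:cocycle} and \eqref{eq:theta},
\[
|\varphi(x)|=|X_t(z)\varphi(z)|\leq Ce^{(\kappa_*-b+2\epsilon)t}|x|^\sigma.
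\]
Choose $2\epsilon<b-\kappa_*$.
\end{proof}

\begin{proof}[Proof of the uniqueness portion of Theorem~\ref{th:main}]
By \eqref{eq:orbit}, the limit $\gamma$ exists and equals $a_i$ on $K\cap(V_i\setminus V_{i+1})$. For flows, noninteger times do not affect the limit, since $|\Phi^s(z)|$ is comparable to $|z|$ for $s\in[0,1]$. As every orbit enters $K$, the function $\gamma$ is defined on $Q\setminus\{x_0\}$ and is constant on orbits.

A solution is constructed in \S\ref{sec:existence}. Given one, all solutions are obtained by adding solutions $\varphi$ of the problem with $P=0$. So it suffices to find the possible values $\varphi(x)$ when $\varphi$ takes values in a single $G_b$. Since $\sigma$ is noncritical, $b\neq\sigma\gamma(x)$.

If $b<\sigma\gamma(x)$, then $\varphi(x)=e^{-tA}\varphi(\Phi^t(x))\to0$, so $\varphi(x)=0$.

Suppose $b>\sigma\gamma(x)$. The set $W=\{x_0\}\cup\{\gamma>\gamma(x)\}$ is invariant. It agrees with some $V_j$ in $K$, so it is closed. A rigid index $(i,p)$ has $\sigma a_i\geq\kappa(i,p)>b$, so $V_i\cap K\subset W$. Choose a smooth $\zeta\geq0$ with $\zeta(x)=1$ and compact support in $Q\setminus W$. For $v\in G_b$, set
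\begin{equation}\label{eq:bump}
\varphi:=\int_{\Grp}(\zeta\circ\Phi^t)\,e^{-tA}v\,dt,
\end{equation}
using counting measure if $\Grp=\Z$.

Compact subsets of $Q$ are attracted uniformly to $x_0$, so the action on $Q\setminus\{x_0\}$ is free and proper. Hence $\varphi$ is a linearizing factor which is $\CLKA$ off $x_0$ and vanishes near each point of $W\setminus\{x_0\}$. By Lemma~\ref{lem:rigid}(b), $\varphi=O(|z|^\sigma)$. If the support of $\zeta$ is small, only times close to $0$ contribute to $\varphi(x)$. Then $v\mapsto\varphi(x)$ is an automorphism of $G_b$, so every value in $G_b$ occurs.

Finally, the minimum of $\gamma$ is $a_1$. So the solution is unique exactly when $\sigma a_1>b$ for every rate $b$ of $e^A$.
\end{proof}

\subsubsection{Proof of existence}\label{sec:existence}
We return to the setting of \S\ref{sec:local}. Lemmas~\ref{lem:contraction} and~\ref{lem:extension} solve for one rigid coefficient and extend it. Lemma~\ref{lem:remove} removes all the rigid coefficients, and Lemma~\ref{lem:local} sums the remaining error backward.

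\begin{Lem}[Forward summation]\label{lem:contraction}
Let $l\in\N\cup\{\infty\}$, and let $0<s\leq l+\alpha$ be finite. Let $f$, $N$, $g$ be $C^{l,\alpha}$ germs at the origin of a finite-dimensional space $V$, where $f$ is a $C^1$ map into $V$ fixing $0$, $N$ is matrix-valued, and $g$ is vector-valued. Assume that
\[
g=O(|y|^s),\qquad\rho(\D_0f)<1,\qquad\rho(N(0))\,\rho(\D_0f)^s<1.
\]
Then $c=g+N\cdot(c\circ f)$ has a unique solution germ with $c=O(|y|^s)$, and $c\in C^{l,\alpha}$. If $s=l$ and $g=o(|y|^l)$, then $c=o(|y|^l)$.
\end{Lem}

\begin{proof}
Choose norms such that $\lambda:=\|\D_0f\|<1$ and $\|N(0)\|\lambda^s<1$. Uniqueness follows by iterating the homogeneous equation.

Let $l<\infty$. Replace $f(y)$, $N(y)$, $g(y)$ by $\delta^{-1}f(\delta y)$, $N(\delta y)$, $g(\delta y)$, with $\delta$ small. Let $\mathcal F$ be the space of $C^{l,\alpha}$ functions on the closed unit ball whose derivatives of order less than $s$ vanish at $0$. On $\mathcal F$, the usual norm is equivalent to
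\[
\|c\|:=\sum_{s\leq q\leq l}\sup\|\D^qc\|+[\D^lc]_\alpha,
\]
where the H\"older seminorm $[\,\cdot\,]_\alpha$ is omitted if $\alpha=0$. The operator $\mathcal Tc=N\cdot(c\circ f)$ preserves $\mathcal F$.

The derivative $\D^q(\mathcal Tc)$ is the sum of $N\cdot((\D^qc)\circ f)(\D f)^{\otimes q}$ and terms containing a factor $\D^jN$ with $1\leq j\leq q$ or $\D^jf$ with $2\leq j\leq q$. These factors tend to $0$ in $C^{0,\alpha}$ as $\delta\to0$. If $\alpha>0$, then $[N]_\alpha\to0$ as well, and $[\D f]_\alpha\to0$ when $l\geq1$. Moreover, $N\to N(0)$ and $\D f\to\D_0f$ uniformly. Hence
\begin{align*}
\sup\|\D^q(\mathcal Tc)\|&\leq\|N(0)\|\lambda^q\sup\|\D^qc\|+o(1)\|c\|,\\
[\D^l(\mathcal Tc)]_\alpha&\leq\|N(0)\|\lambda^{l+\alpha}[\D^lc]_\alpha+o(1)\|c\|.
\end{align*}
So $\|\mathcal T\|\leq\|N(0)\|\lambda^s+o(1)<1$ for small $\delta$, and $c=\sum_{t\geq0}\mathcal T^tg\in\mathcal F$ is a solution. If $s=l$, the closed subspace $\{\D^l_0c=0\}$ is $\mathcal T$-invariant, which gives the last claim.

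If $l=\infty$, apply this to every finite $l\geq s$. The resulting germs coincide. Iterating the equation extends the solution, with each finite degree of regularity, to one fixed ball on which $f$ is a contraction.
\end{proof}

\begin{Lem}[Extension]\label{lem:extension}
Let $u^\beta$ be a monomial of degree $q\leq k$ in real variables $u$, and let $c$ be a $C^{k-q,\alpha}$ germ at $0\in V$. There is a continuous germ $\tilde c$ in $z=(u,y)$ such that
\[
u^\beta\tilde c\in\CKA,\qquad\tilde c(0,y)=c(y),\qquad|\tilde c(z)|\leq\sup_{|y'|\leq C|z|}|c(y')|.
\]
\end{Lem}

\begin{proof}
If $q=0$ or $k=\infty$, take $\tilde c(u,y)=c(y)$. Otherwise we may assume that $c$ has compact support. For $J\subset\{1,\ldots,q\}$ and $\theta\in C_c^\infty(V^q)$, define on $\R^q\times V$
\[
I_{J,\theta}(v,y):=\Big(\prod_{j\in J}v_j\Big)\int_{V^q}c(y+v_1w_1+\cdots+v_qw_q)\,\theta(w)\,dw.
\]
We claim that, if $J\neq\emptyset$, every first partial derivative of $I_{J,\theta}$ is a sum of functions $I_{J',\theta'}$, with $|J'|=|J|-1$ and $\theta'$ independent of $c$.

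Suppose first that $c$ is smooth. A derivative falling on the prefactor removes one $v_j$. A derivative falling on the integral produces partial derivatives of $c$ multiplied by polynomials in $w$. For any $j\in J$, the product of $v_j$ with such a partial derivative is a derivative of $c(y+v_1w_1+\cdots+v_qw_q)$ with respect to $w_j$. Integration by parts gives the claim. The resulting identities extend to continuous $c$ by uniform approximation.

Since $I_{\emptyset,\theta}\in C^{k-q,\alpha}_{\mathrm{loc}}$, induction gives $I_{\{1,\ldots,q\},\theta}\in\CLKA$. Choose $\theta\geq0$ with integral $1$, and substitute the $q$ linear factors of $u^\beta$ for $v_1,\ldots,v_q$. The integral is then the required $\tilde c$.
\end{proof}

\begin{Lem}[Removing the rigid coefficients]\label{lem:remove}
Let $R=O(|z|^\sigma)$ be a $\CKA$ germ. There is a $\CKA$ germ $\varphi_1=O(|z|^\sigma)$ such that all rigid coefficients of $R+\Ll\varphi_1$ vanish near $0$. If $\sigma=k$ and $R=o(|z|^k)$, then $\varphi_1$ can be chosen to be $o(|z|^k)$.
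\end{Lem}

\begin{proof}
List the finitely many rigid indices by increasing level, and within each level by nonincreasing $\kappa$. Suppose that the coefficients of $R$ preceding $(i,p)$ vanish. We construct a $\CKA$ germ $\varphi=O(|z|^\sigma)$ such that $(\Ll\varphi)_{i,p}=-R_{i,p}$ and all preceding coefficients of $\Ll\varphi$ vanish. Replacing $R$ by $R+\Ll\varphi$ and continuing down the list proves the lemma.

If $(h,p_{<h})$ is rigid for some $h<i$, then $R_{i,p}$ is a Taylor coefficient of $R_{h,p_{<h}}=0$, and we take $\varphi=0$. So assume that
\begin{equation}\label{eq:first}
\kappa(h,p_{<h})\leq b\qquad\text{for all }h<i.
\end{equation}

\emph{Construction.} For $y\in V_i$, let $\Lambda(y)$ be the block diagonal map with blocks $\partial_{z_j}F_j(y)$, $j<i$. Consider the equation
\begin{equation}\label{eq:coefficient}
c(y)[u]=X(y)^{-1}\big(R_{i,p}(y)[u]+c(Fy)[\Lambda(y)u]\big)
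\end{equation}
for an $H_p$-valued germ $c$ on $V_i$. It has the form in Lemma~\ref{lem:contraction}, with $f=F|_{V_i}$, $l=k-|p|$, and $s=\sigma-|p|$. Indeed, $R_{i,p}=O(|y|^s)$. Also $N$ is $C^{l,\alpha}$, because $\Lambda\in C^{k-1,\alpha}$ enters only if $|p|\geq1$. Rigidity gives $a_i>0$ and
\[
\rho(N(0))\,\rho(\D_0f)^s\leq e^{\,b-\sum_{j<i}p_ja_j}\,e^{-sa_i}=e^{\,b-\kappa(i,p)}<1.
\]
So there is a solution $c\in C^{k-|p|,\alpha}$ with $c=O(|y|^{\sigma-|p|})$.

Write $c(y)[u]=\sum_\beta u^\beta c_\beta(y)$, with monomials $u^\beta$ of multidegree $p$, and put $\varphi=\sum_\beta u^\beta\tilde c_\beta$ using Lemma~\ref{lem:extension}. Then $\varphi\in\CKA$ and $\varphi=O(|z|^\sigma)$. If $\sigma=k$ and $R=o(|z|^k)$, the same two lemmas give $\varphi=o(|z|^k)$.

\emph{Effect on the coefficients.} Fix $h\leq i$. Give the coordinates on $E_j$ the weight $a_h-a_j>0$ if $j<h$, and the weight $0$ if $j\geq h$. By \eqref{eq:kappa}, a monomial in $z_{<h}$ of multidegree $p'$ has weight $\sigma a_h-\kappa(h,p')$. Put $\omega=\sigma a_h-\kappa(h,p_{<h})$. We compare Taylor polynomials at points of $V_h$, through degree $\lceil\sigma\rceil-1\leq k$.

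Since $\tilde c_\beta$ is bounded, $u^\beta\tilde c_\beta$ vanishes on each coordinate hyperplane to at least the order that $u^\beta$ does. Its Taylor polynomial at a point of $V_h$ is therefore divisible by the part of $u^\beta$ involving $z_{<h}$. So every monomial in the Taylor polynomial of $\varphi$ at such a point has weight at least $\omega$.

By \eqref{eq:flag}, for $j<h$ every monomial in the Taylor polynomial of $F_j$ contains a coordinate of $z_{\leq j}$, and so has weight at least $a_h-a_j$. Thus composition with $F$ does not lower weights. Neither does multiplication by $X$. It follows that
\begin{equation}\label{eq:triangular}
(\Ll\varphi)_{h,p'}=0\qquad\text{whenever }\kappa(h,p')>\kappa(h,p_{<h}).
\end{equation}
By \eqref{eq:first}, this covers all rigid indices of level $h<i$.

Finally take $h=i$, fix $y\in V_i$, and expand in $u=z_{<i}$. Every nonconstant monomial in $u$ has positive weight. For $j<i$, the part of $F_j(u,y)$ of weight exactly $a_i-a_j$ is $\partial_{z_j}F_j(y)z_j$. The coefficient of $u^\beta$ in the Taylor polynomial of $u^\beta\tilde c_\beta$ at $(0,y)$ is $c_\beta(y)$, by continuity of $\tilde c_\beta$. Hence the part of $(\Ll\varphi)(u,y)$ of weight exactly $\omega$ is
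\[
c(Fy)[\Lambda(y)u]-X(y)c(y)[u]=-R_{i,p}(y)[u].
\]
So $(\Ll\varphi)_{i,p}=-R_{i,p}$, and the other coefficients of level $i$ with the same value of $\kappa$ vanish. Those with larger $\kappa$ vanish by \eqref{eq:triangular}.
\end{proof}

\begin{Lem}[Local solution]\label{lem:local}
Let $0<\sigma\leq k+\alpha$ be noncritical, possibly infinite, and let $R=O(|z|^\sigma)$ be a $\CKA$ germ. Then $\Ll\varphi=-R$ has a solution $\varphi=O(|z|^\sigma)$ which is $\CLKA$ on a punctured neighborhood of $0$. It can be chosen to be $o(|z|^k)$ if $\sigma=k<\infty$ and $R=o(|z|^k)$. It can be chosen $\CKA$ near $0$ if $a_1>0$ and $\sigma a_1>b$.
\end{Lem}

\begin{proof}
\emph{The case $\sigma<\infty$.} Take $\varphi_1$ from Lemma~\ref{lem:remove} and put $S=R+\Ll\varphi_1$. If $\sigma a_1>b$, the index of level $1$ is rigid, so $S=0$ and $\varphi=\varphi_1$ works. In general, Lemma~\ref{lem:taylor} gives $|S|\leq C\Theta$ on a small box $U$.

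Choose a smooth $\chi$ with values in $[0,1]$, supported in the interior of $K$ and equal to $1$ near $0$. For $t\in\N$, define
\begin{equation}\label{eq:backward}
g_t(F^{t+1}z):=X_t(Fz)\chi(z)S(z)\quad(z\in K),\qquad g_t:=0\ \text{ outside }F^{t+1}(K).
\end{equation}
Each $g_t$ is $\CKA$ and vanishes at $0$. Their supports shrink to $0$. So $\varphi_2:=-\sum_{t\geq0}g_t$ is a locally finite sum off $0$, and it is $\CLKA$ there. On $K$ we have $g_0\circ F=\chi S$, and $g_t\circ F=Xg_{t-1}$ for $t\geq1$. Hence $\Ll\varphi_2=-\chi S$.

By \eqref{eq:cocycle} and \eqref{eq:theta},
\begin{equation}\label{eq:terms}
|g_t(x)|\leq Ce^{(\kappa_*-b+2\epsilon)t}|x|^\sigma,
\end{equation}
with $C$ independent of $t$ and $\chi$. Since $\kappa_*<b$, we get $\varphi_2=O(|x|^\sigma)$. So $\varphi=\varphi_1+\varphi_2$ has the required properties. If $\sigma=k$ and $R=o(|z|^k)$, then $\varphi_1$, $S$, and each $g_t$ are $o(|z|^k)$. By \eqref{eq:terms} and dominated convergence, so is $\varphi_2$.

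\emph{The case $\sigma=k=\infty$.} If $a_1>0$, apply Lemma~\ref{lem:contraction} with $f=F$, $N=X^{-1}$, $g=X^{-1}R$, and all large $s$. By uniqueness it gives a single smooth solution $\varphi_1=O(|z|^\infty)$, and we set $\varphi_2=0$.

Let $a_1=0$. We first find a smooth $\varphi_1=O(|z|^\infty)$ such that $S=R+\Ll\varphi_1$ vanishes to infinite order along $V_2$. If $\ell=1$, take $\varphi_1=0$. Otherwise solve \eqref{eq:coefficient} with $i=2$ for $p=0,1,2,\ldots$ in turn, each time replacing $R$ by $R+\Ll(c(y)[u])$. Step $p$ removes the coefficient of degree $p$ in $u=z_1$ and does not change those of lower degree. Lemma~\ref{lem:contraction} applies for all large $s$, so each $c$ is smooth and $O(|y|^\infty)$. Iterating \eqref{eq:coefficient} defines all these functions on one fixed ball in $V_2$. Borel's lemma \cite[\S1.2]{Ho} gives a smooth $\varphi_1$ having them as its Taylor coefficients along $V_2$ near $0$.

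Now $|S(z)|\leq C_s|z_1|^s$ on a fixed box, for every $s$. Define $\varphi_2$ from \eqref{eq:backward} as before. Since $a_1=0$, Lemma~\ref{lem:orbits} gives $|g_t(x)|\leq C_{s,\epsilon}\,e^{((s+1)\epsilon-b)t}|x|^s$. For each $s$, this is summable when $\epsilon$ is small. Thus $\varphi_2=O(|x|^\infty)$.
\end{proof}

\begin{proof}[Proof of the existence portion of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:local} to each $G_b$-component of $R=P\circ F-e^AP$. Then $\tilde\psi=P+\varphi$ satisfies $\tilde\psi\circ F=e^A\tilde\psi$ on a positively invariant neighborhood of $x_0$. Extend it from there to $Q$ by $\tilde\psi(x)=e^{-tA}\tilde\psi(F^tx)$, where $t\in\N$ is large. The result does not depend on $t$, and $t$ can be chosen locally constant. So $\tilde\psi$ satisfies \eqref{eq:solution}, and it satisfies \eqref{eq:factor} for integer times. If $\Grp=\Z$, take $\psi=\tilde\psi$.

If $\Grp=\R$, put
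\begin{equation}\label{eq:average}
\psi:=\int_0^1e^{-sA}\,\tilde\psi\circ\Phi^s\,ds.
\end{equation}
The integrand is $1$-periodic in $s$, which gives \eqref{eq:factor} for all real $t$. Since $Q\setminus\{x_0\}$ is invariant, $\psi$ is $\CLKA$ there. By Taylor's theorem and the joint regularity of $\Phi$, the estimate \eqref{eq:approx} is uniform for $t\in[0,1]$, and so is its $o(|x|^k)$ version. Hence $\psi-P$ obeys the same estimate as $\tilde\psi-P$.

If $\nu(e^A,\D_{x_0}\Phi^1)<\sigma$, then $\varphi$ is $\CKA$ near $x_0$, so $\psi\in\CLKA(Q,\C^m)$. If the data are real, $\operatorname{Re}\psi$ is a solution with the same properties.
\end{proof}

The freedom to choose $\chi$ gives the estimate used in Proposition~\ref{prop:sternberg}.

\begin{Lem}\label{lem:annulus}
In Theorem~\ref{th:main}, suppose that $x_0$ is hyperbolic and $\sigma>1$. Use the coordinates of \S\ref{sec:local} and a Euclidean norm with $\|L\|<1$, and put $B=\D_0P$. There are $c_0>0$ and solutions $\psi_\delta$, defined for small $\delta>0$ and real if the data are real, such that for every $c\in(0,c_0)$,
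\[
\sup_{0<|z|\leq c_0\delta}\frac{|\psi_\delta(z)-Bz|}{|z|}\to0,\qquad
\sup_{c\delta\leq|z|\leq c_0\delta}\|\D_z\psi_\delta-B\|\to0\qquad(\delta\to0).
\]
\end{Lem}

\begin{proof}
Use $\chi(z)=\chi_0(z/\delta)$ in \eqref{eq:backward}, where $\chi_0=1$ on $\{|z|\leq1\}$ and $\chi_0=0$ outside $\{|z|\leq2\}$. Then $\tilde\psi=P+\varphi_1+\varphi_2$ on $\{|z|\leq\delta\}$. The $C^1$ map $P+\varphi_1$ is independent of $\delta$, vanishes at $0$, and has derivative $B$ there. So the first limit for $\tilde\psi$, with $c_0=1$, follows from \eqref{eq:terms}.

Near $0$ we have $|Fz|\leq\lambda|z|$ with $\lambda<1$. Thus $g_t$ is supported in $\{|z|\leq2\lambda^{t+1}\delta\}$, and only a number of terms independent of $\delta$ contribute on $\{|z|\geq c\delta\}$. The derivative of each of these terms tends to $0$ uniformly, because $S(0)=0$ and $\D_0S=0$ imply $\sup\|\D(\chi S)\|\to0$. This gives the second limit for $\tilde\psi$.

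For a flow, choose $c_0$ so that $c_0|z|\leq|\Phi^s(z)|\leq|z|/c_0$ for small $z$ and $s\in[0,1]$. Both limits then pass through \eqref{eq:average}, since $e^{-sA}B\,\D_0\Phi^s=B$. For real data they also persist on taking real parts.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:per} and Proposition~\ref{prop:C1}}

\begin{proof}[Proof of Theorem~\ref{th:per}]
The point $x_0$ is asymptotically stable for the Poincar\'e map $F$. The matrices $X(x)=e^{T(x)A}$ preserve every $G_b$, and $X(x_0)|_{G_b}$ has the single rate $\tau b$. Lemma~\ref{lem:local}, applied to each component, gives $\tilde\psi=P+O(|x|^\sigma)$ which is $\CLKA$ off $x_0$ and satisfies
\begin{equation}\label{eq:section}
\tilde\psi(F(x))=e^{T(x)A}\tilde\psi(x)
\end{equation}
on an open neighborhood $\Sigma_0\subset\Sigma$ of $x_0$ with $F(\Sigma_0)\subset\Sigma_0$.

Every orbit in $Q$ meets $\Sigma_0$. If $\Sigma_0$ is small, successive visits are related by $F$. So we may define $\psi(x)=e^{-tA}\tilde\psi(\Phi^t(x))$ for any $t$ with $\Phi^t(x)\in\Sigma_0$, and $\psi$ is a linearizing factor. Locally, $t=t(x)$ can be chosen $\CKA$. Hence $\psi$ is $\CLKA$ off $\Gamma$. Near $x_1\in\Gamma$, it differs from the $\CKA$ map $e^{-t(x)A}P(\Phi^{t(x)}(x))$ by $O(|x-x_1|^\sigma)$, which gives the Taylor expansion.

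Let $\sigma<\infty$. If $\nu(e^{\tau A},\D_{x_0}F)<\sigma$, the index of level $1$ is rigid for each component. By Lemma~\ref{lem:rigid}(a), two such factors agree near $x_0$ in $\Sigma$, and hence on $Q$.

Otherwise there is a component $G_b$ for which all rigid indices have level at least $2$. The union $W$ of the orbits through $V_2\cap K$ is a closed proper subset of $Q$ containing $\Gamma$, and the flow acts freely and properly on $Q\setminus\Gamma$. Formula \eqref{eq:bump}, with $\zeta$ of small support outside $W$, gives a nonzero factor which is $\CLKA$ off $\Gamma$ and vanishes near $W\setminus\Gamma$. Its restriction to $\Sigma$ is $O(|x|^\sigma)$ by Lemma~\ref{lem:rigid}(b). Adding it to $\psi$ shows that uniqueness fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:C1}]
Choose the smooth section $\Sigma$ tangent to $E^s$. Then $F$ and $T$ are $C^1$, and $\D_{x_0}F=Y$. Let $\varphi$ be the restriction to $\Sigma$ of the difference of two factors with the same derivative on $E^s$. It is $\CKA$ and satisfies \eqref{eq:section}. Fix a finite $\sigma$ with $\nu(e^{\tau A},Y)<\sigma\leq k+\alpha$.

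Suppose that $\varphi$ has a nonzero Taylor term of degree less than $\sigma$. Let $h$ be the one of least degree $q$, so that $q\leq k$. Since $F(x)=Yx+o(|x|)$ and $T(x)=\tau+o(1)$, equation \eqref{eq:section} gives $h\circ Y=e^{\tau A}h$. The case $q=0$ is excluded by $\rho(e^{\tau A})<1$, and the case $q=1$ by hypothesis. On homogeneous polynomials of degree $q\geq2$, each eigenvalue of $h\mapsto h\circ Y-e^{\tau A}h$ is a product of $q$ eigenvalues of $Y$ minus an eigenvalue of $e^{\tau A}$. This is nonzero by nonresonance, so $h=0$, a contradiction.

Thus $\varphi=O(|x|^\sigma)$. Iterating \eqref{eq:section} gives, for $x$ near $x_0$ and any $\epsilon>0$,
\[
|\varphi(x)|\leq C_\epsilon\big(e^\epsilon\rho(e^{-\tau A})\rho(Y)^\sigma\big)^t\qquad(t\in\N).
\]
The right side tends to $0$ for small $\epsilon$, so $\varphi=0$ near $x_0$. Every orbit meets this neighborhood in $\Sigma$, so the two factors agree on $Q$.
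\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Put $b=a_d$, and choose an index with $\kappa(i,p)=b$. Let $J=\{i\}\cup\{j:p_j>0\}$, and let $z_J=(z_j)_{j\in J}$. Since $\sigma>1$, we have $\min J<d$. Also $d\in J$ only if $d=i$, because $p_d\geq1$ would give $\kappa(i,p)>b$. With $e_1,\ldots,e_\ell$ the standard basis, define
\[
R(z):=z_1^{p_1}\cdots z_{i-1}^{p_{i-1}}|z_J|^{\sigma-|p|},\qquad F(z):=Lz+\chi(z)R(z)e_d.
\]
Here $|z_J|$ is the Euclidean norm, and $\chi$ is a smooth cutoff equal to $1$ near $0$.

As a function of $z_J$, $R$ is homogeneous of degree $\sigma$ and smooth off the origin, so $R\in\CLKA$. If $\chi$ is rescaled to have small support, then $F-L$ has a small Lipschitz constant. So $F$ is a contracting diffeomorphism of $\R^\ell$. It satisfies \eqref{eq:flag}, because $R$ vanishes when $z_{\min J}=0$.

The rigid coefficients of $R$ vanish. Indeed, a nonzero coefficient $R_{h,p'}$ with $h\leq i$ has $p'\geq p_{<h}$ entrywise, so $\kappa(h,p')\leq b$ by \eqref{eq:kappa}. For $h>i$, all coefficients vanish because $R=O(|z_{<h}|^\sigma)$. By Lemma~\ref{lem:taylor}, $R=O(\Theta)$.

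Near $0$ we have $\Ll P=R$, so \eqref{eq:approx} holds. Suppose that $\psi=P+\varphi$ is a linearizing factor satisfying \eqref{eq:solution}. Then $\Ll\varphi=-R$ near $0$. Fix a small $\delta>0$. In \eqref{eq:curve}, take $y=\delta e_i$, take $u_j=\delta e_j$ for $j\in J\setminus\{i\}$, and take $u_j=0$ otherwise. With $\omega=\sigma a_i-b$, Lemma~\ref{lem:rigid}(a) gives
\begin{equation}\label{eq:upper}
\varphi(z(t))=O(e^{-\omega t}).
\end{equation}

Put $\xi(r)=F^r(z(t))$ for $0\leq r\leq t$. Since $R\geq0$ on the positive orthant, $\xi_j(r)\geq e^{-a_jr}z_j(t)$, with equality for $j\neq d$. Therefore
\begin{equation}\label{eq:lower}
R(\xi(r))\geq\delta^\sigma e^{-br-\omega t}.
\end{equation}

We claim that $|\xi(t)|\leq Ce^{-a_it}$. For $j\neq d$ we have $\xi_j(r)\leq\delta e^{-a_ir}$, so only $\xi_d(t)$ needs to be estimated. If $d\neq i$, then $d\notin J$, so $\xi_d(0)=0$ and $R(\xi(r))\leq Ce^{-br-\omega t}$. This gives $\xi_d(t)\leq Cte^{-\sigma a_it}=O(e^{-a_it})$. If $d=i$, then $\xi_i(r)$ is the largest coordinate of $\xi(r)$, so
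\[
\xi_i(r+1)\leq e^{-a_i}\xi_i(r)\big(1+C|\xi(r)|^{\sigma-1}\big).
\]
The product of the last factors is bounded because $F$ is a contraction. This proves the claim, and hence $e^{bt}|\varphi(\xi(t))|\leq Ce^{-\omega t}$.

Now \eqref{eq:iterate} and \eqref{eq:lower} give
\[
|\varphi(z(t))|\geq\sum_{r=0}^{t-1}e^{b(r+1)}R(\xi(r))-e^{bt}|\varphi(\xi(t))|\geq(\delta^\sigma t-C)e^{-\omega t},
\]
which contradicts \eqref{eq:upper}.
\end{proof}

\end{document}
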